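\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
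\newcommand{\Ran}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{RPLSS revisited: A short proof of expected linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized projected linear systems solver (RPLSS) of Xiao, Li and Needell orthogonalizes each sampled direction against all earlier updates. Its main convergence theorem bounds the expected error in terms of the sampling ratio, the condition number and an angle. The original proof uses five lemmas to estimate the expectation of a random quotient. We give a proof of a few lines that avoids this quotient. Each update is an orthogonal projection of the error, so it is at least as good as a trial step whose step size is fixed before sampling, and the trial step is analyzed by expanding one square. The resulting bound is stronger, since the eigenvalue ratio appears in place of its square. The original angle depends on the current sample. We use its weighted mean, and show by an example that the bound is false if the sampled angle is inserted literally. Finite termination and the rates of two column-action solvers follow as corollaries.
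\end{abstract}

\noindent\textbf{Key words.} linear system; randomized PLSS; orthogonal projection; expected linear convergence

\section{Introduction}\label{sec:intro}
Consider the linear system
\begin{equation}\label{eq:sys}
\A\bx=\bb,\qquad \zero\neq\A\in\mathbb{R}^{m\times n},\quad \bb\in\mathbb{R}^m,
\end{equation}
which is consistent unless we say otherwise. When $\A$ is large, it is attractive to read only some of its rows or columns at each step, as the randomized Kaczmarz method \cite{SV} and randomized coordinate descent \cite{LL} do. Xiao, Li and Needell \cite{XLN} recently combined such sampling with a memory of all previous updates. In this paper, we give a short, self-contained proof of their main convergence theorem, with a better constant.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The symbols $\|\A\|_F$, $\A^\dagger$, $\Ran(\A)$ and $\A_{(j)}$ stand for the Frobenius norm, pseudo-inverse, range and $j$-th column of $\A$. The $i$-th entry of a vector $\br$ is $\br^{(i)}$, and $\be_i$ is the $i$-th coordinate vector. Let $\lmin$ and $\lmax$ be the smallest and largest nonzero eigenvalues of $\A^T\A$, which are also those of $\A\A^T$. Thus $\|\A^T\bs\|^2\le\lmax\|\bs\|^2$ for all $\bs$, and $\|\A\bu\|^2\ge\lmin\|\bu\|^2$ for $\bu\in\Ran(\A^T)$. Finally, $\E_k$ is the expectation over the sample drawn at step $k$, given all earlier samples.

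\subsection{Sketch-and-project methods with memory}
A sketch-and-project method \cite{GR} projects the current iterate onto the solution set of a compressed system. Brust and Saunders \cite{BS} enlarge this system by one equation per step, which gives orthogonal updates and finite termination. In the Gaussian Kaczmarz variant RPLSS-GK of \cite{XLN}, the new equation is formed from the residual entries in a random set $\tau_k$ of $lm$ rows. Theorem~2.8 of \cite{XLN} asserts that, for $\bx_0\in\Ran(\A^T)$, the iterates converge to $\bx_\star=\A^\dagger\bb$ and
\begin{equation}\label{eq:XLN}
\E_k\|\bx_k-\bx_\star\|^2\le\left(1-\frac{l\,\lmin^2}{\sin^2(\theta_{k-1})\,\lmax^2}\right)\|\bx_{k-1}-\bx_\star\|^2 .
\end{equation}
Here $\theta_{k-1}$ is the angle between the direction sampled at step $k$ and the span of the earlier updates. The proof writes the decrease of the error as a quotient, applies an inequality for expected quotients, and expands the denominator using the inclusion probabilities of pairs of rows.

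The statement needs one clarification. Despite its index, $\theta_{k-1}$ depends on $\tau_k$, whereas the left side of \eqref{eq:XLN} does not. The proof in \cite{XLN} takes $\sin^2(\theta_{k-1})$ out of the expected denominator as a constant. In general, the factor that comes out is the weighted mean $\sin^2(\bar\theta_{k-1})$ defined in \eqref{eq:angle} below. We therefore state the theorem with $\bar\theta_{k-1}$, which equals $\theta_{k-1}$ whenever the latter does not depend on $\tau_k$.

Several closely related methods have been analyzed. Without memory, the iteration is an averaged block Kaczmarz method with an adaptive step size. For it, Necoara \cite{Nec} and Zeng, Han, Su and Xie \cite[Theorem~3.3]{ZHSX} already obtained rates with the first power of the eigenvalue ratio. Rieger \cite{Rie} showed, for the Kaczmarz method, that including the previous direction in the search gains an inverse squared sine. Sun, Han and Xie \cite{SHX} minimize the error over the affine space generated by earlier iterates and a sketched gradient step, and prove expected linear convergence; see also \cite{SQHX}. With full memory and row sampling, their method is RPLSS-GK, apart from the treatment of null steps. The most direct argument we know of that retains an angle is that of Zeng, Cai, Han and Xie \cite[Theorem~2.4]{ZCHX}, for a column-action method storing one direction. They compute the exact decrease, bound the random step size from below through the worst possible angle, treat null steps separately, and then average.

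\subsection{Our contributions}
We neither compute the exact decrease nor estimate the random step size. Instead, we compare the update with a trial step. This is the classical way to analyze an exact line search \cite[Section~9.3.1]{BV}, and it is used with random sketches in \cite[Section~4.1]{RSGD}. Our observation is that a single trial step size, chosen before sampling, captures the angle factor as well. The results are as follows.

\begin{itemize}
\item We prove \eqref{eq:XLN} for the mean angle, with $\lmin/\lmax$ in place of its square. This implies the bound for the worst angle. The whole proof consists of Lemma~\ref{lem:proj}, the identities \eqref{eq:sample} and two further displays.
\item The same lemma gives termination after at most $\operatorname{rank}(\A)/l$ steps on average. Passing to $\A^T$ gives the rates of the auxiliary sequence of RPLSS-GEK and of the solvers RPLSS-GCD and RPLSS-CD.
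\item We show that the clarification of the angle is necessary: for the sampled angle, the right side of \eqref{eq:XLN} can be negative, even on average.
\end{itemize}

Section~\ref{sec:GK} contains the proof of the main theorem, and Section~\ref{sec:CD} transfers it to the column-action solvers. Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:con} concludes.

\section{RPLSS with Gaussian Kaczmarz methods}\label{sec:GK}
We first describe one RPLSS step for an arbitrary sketch vector $\bs_k\in\mathbb{R}^m$. As in \cite[Theorem~2.8]{XLN}, the weight matrix is the identity. Let $\br_{k-1}=\bb-\A\bx_{k-1}$, and let $\V_{k-1}$ be the span of the earlier updates $\bp_1,\dots,\bp_{k-1}$, with $\V_0=\{\zero\}$. Put $\by_k=\A^T\bs_k$, and let $\bq_k$ be the component of $\by_k$ orthogonal to $\V_{k-1}$. The step is
\begin{equation}\label{eq:step}
\bx_k=\bx_{k-1}+\bp_k,\qquad \bp_k=\frac{\bs_k^T\br_{k-1}}{\|\bq_k\|^2}\,\bq_k .
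\end{equation}
This is the update of \cite{XLN}, where the orthogonal projector onto $\V_{k-1}$ is written as $\bP_{k-1}\mathbf{\Theta}_{k-1}^{-1}\bP_{k-1}^T$ and $\|\bq_k\|^2$ as $\|\by_k\|^2-\|\mathbf{d}_{k-1}\|^2$. When $\bq_k=\zero$, the formula is undefined and we set $\bp_k=\zero$. The angle in \eqref{eq:XLN} is given by $\|\bq_k\|=\sin(\theta_{k-1})\|\by_k\|$.

We allow any initial vector, and define the target solution and the error by
\[
\bx_\star=\bx_0+\A^\dagger\br_0,\qquad \bu_k=\bx_\star-\bx_k .
\]
Then $\br_k=\A\bu_k$, and $\bx_\star=\A^\dagger\bb$ if $\bx_0\in\Ran(\A^T)$. Since $\bu_0$ and all the $\by_k$ lie in $\Ran(\A^T)$, so do all updates and errors.

The only lemma we need restates the familiar orthogonality property of such methods; compare \cite{BS,SHX} and \cite[Lemma~2.3]{XLN}.

\begin{lemma}\label{lem:proj}
For every $k\ge1$ we have $\bq_k^T\bu_{k-1}=\bs_k^T\br_{k-1}$, and $\bp_k$ is the orthogonal projection of $\bu_{k-1}$ onto $\operatorname{span}\{\bq_k\}$. Consequently, for every real $t$,
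\begin{equation}\label{eq:trial}
\|\bu_k\|^2\le\|\bu_{k-1}-t\bq_k\|^2=\|\bu_{k-1}\|^2-2t\,\bs_k^T\br_{k-1}+t^2\|\bq_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\bu_{k-1}\perp\V_{k-1}$, as is the case for $k=1$. Then $\bq_k^T\bu_{k-1}=\by_k^T\bu_{k-1}=\bs_k^T\br_{k-1}$, so \eqref{eq:step} is the stated projection. Hence $\bu_k=\bu_{k-1}-\bp_k$ is the shortest vector of the form $\bu_{k-1}-t\bq_k$, and it is orthogonal to $\bp_k$. It is also orthogonal to $\V_{k-1}$, because $\bu_{k-1}$ and $\bp_k$ both are. Thus $\bu_k\perp\V_k$, and the induction continues.
\end{proof}

\subsection{RPLSS-GK}
Fix $0<l\le1$ such that $lm$ is an integer. Algorithm~\ref{alg:GK} takes a random part of the residual as its sketch.

\begin{algorithm}[ht]
\caption{RPLSS-GK \cite{XLN}}\label{alg:GK}
\begin{algorithmic}[1]
\REQUIRE $\A$, $\bb$, $\bx_0$, $l$
\FOR{$k=1,2,\dots$}
\STATE Draw a set $\tau_k$ of $lm$ row indices uniformly, independently of the earlier draws.
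\STATE Form $\bs_k=\sum_{i\in\tau_k}\br_{k-1}^{(i)}\be_i$.
\STATE Obtain $\bx_k$ from \eqref{eq:step}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each entry of $\br_{k-1}$ is kept with probability $l$ and is otherwise replaced by zero. Therefore
\begin{equation}\label{eq:sample}
\bs_k^T\br_{k-1}=\|\bs_k\|^2,\qquad \E_k\|\bs_k\|^2=l\,\|\A\bu_{k-1}\|^2 .
\end{equation}
If $\bu_{k-1}=\zero$, the iteration stays at $\bx_\star$. Otherwise $\E_k[\bq_k^T\bu_{k-1}]=l\|\A\bu_{k-1}\|^2>0$, so $\bq_k$ is not always zero, and we can define the \emph{mean angle} $\bar\theta_{k-1}\in(0,\pi/2]$ by
\begin{equation}\label{eq:angle}
\E_k\|\bq_k\|^2=\sin^2(\bar\theta_{k-1})\,\E_k\|\by_k\|^2 .
\end{equation}
In other words, $\sin^2(\bar\theta_{k-1})$ is the average of $\sin^2(\theta_{k-1})$ over $\tau_k$, with weights proportional to $\|\by_k\|^2$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
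Let \eqref{eq:sys} be consistent. The iterates of Algorithm~\ref{alg:GK} converge in mean square and almost surely to $\bx_\star$, which is the least-norm solution $\A^\dagger\bb$ when $\bx_0\in\Ran(\A^T)$. Whenever $\bx_{k-1}\ne\bx_\star$,
\begin{equation}\label{eq:main}
\E_k\|\bx_k-\bx_\star\|^2\le\left(1-\frac{l\,\lmin}{\sin^2(\bar\theta_{k-1})\,\lmax}\right)\|\bx_{k-1}-\bx_\star\|^2 .
\end{equation}
In particular, $\E\|\bx_k-\bx_\star\|^2\le(1-l\lmin/\lmax)^k\|\bx_0-\bx_\star\|^2$.
\end{theorem}

\begin{proof}
Take $t=1/(\sin^2(\bar\theta_{k-1})\lmax)$, which does not depend on $\tau_k$. By \eqref{eq:angle},
\[
t\,\E_k\|\bq_k\|^2=\lmax^{-1}\,\E_k\|\A^T\bs_k\|^2\le\E_k\|\bs_k\|^2 .
\]
Averaging \eqref{eq:trial} and using \eqref{eq:sample}, we obtain
\[
\E_k\|\bu_k\|^2\le\|\bu_{k-1}\|^2-t\,\E_k\|\bs_k\|^2\le(1-t\,l\lmin)\|\bu_{k-1}\|^2 ,
\]
which is \eqref{eq:main}. Bounding the sine by $1$ and iterating gives the last assertion, and hence convergence in mean square. Since $\|\bu_k\|$ is nonincreasing, by \eqref{eq:trial} with $t=0$, it also tends to zero almost surely.
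\end{proof}

\begin{remark}\label{rem:readings}
Inequality \eqref{eq:main} remains true if $\lmin/\lmax$ is replaced by its square, or if the angle is increased within $(0,\pi/2]$. So \eqref{eq:XLN} holds for the mean angle and for the largest angle over all $\tau_k$ with $\by_k\neq\zero$. It holds exactly as printed whenever $\theta_{k-1}$ does not depend on $\tau_k$. One can also keep the sampled angle inside the expectation. Taking $t=1/(\sin^2(\theta_{k-1})\lmax)$ in \eqref{eq:trial} for each sample with $\bs_k\neq\zero$ gives
\[
\E_k\Bigl[\sin^2(\theta_{k-1})\bigl(\|\bu_{k-1}\|^2-\|\bu_k\|^2\bigr)\Bigr]\ge\frac{\E_k\|\bs_k\|^2}{\lmax}\ge\frac{l\,\lmin}{\lmax}\|\bu_{k-1}\|^2 ,
\]
where samples with $\bs_k=\zero$ contribute zero.
\end{remark}

\begin{remark}\label{rem:general}
The proof is equally short for general sketches of the kind used in \cite{SHX,SQHX,ZCHX}. Let $\bS$ be a random matrix with $m$ rows, drawn afresh at each step, such that $\A^T\bS\ne\zero$ and $\bH=\E[\bS\bS^T/\|\A^T\bS\|^2]$ is finite and positive definite. Consider the sketch $\bS\bS^T\br_{k-1}$. Multiplying a sketch by a nonzero scalar does not change \eqref{eq:step}, so we may take $\bs_k=\bS\bS^T\br_{k-1}/\|\A^T\bS\|^2$. Then $\|\by_k\|^2\le\bs_k^T\br_{k-1}$. For $\bu_{k-1}\neq\zero$, define $\bar\theta_{k-1}$ by \eqref{eq:angle} and average \eqref{eq:trial} with $t=1/\sin^2(\bar\theta_{k-1})$ to get
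\begin{equation}\label{eq:general}
\E_k\|\bu_k\|^2\le\|\bu_{k-1}\|^2-\frac{\br_{k-1}^T\bH\,\br_{k-1}}{\sin^2(\bar\theta_{k-1})}.
\end{equation}
\end{remark}

Finite termination follows from the usual dimension count for orthogonal updates \cite{BS,PJM}. In contrast to \cite[Corollary~2.1]{XLN}, we do not assume that the sketches are linearly independent.

\begin{corollary}\label{cor:finite}
Let $K$ be the first index at which Algorithm~\ref{alg:GK} reaches $\bx_\star$. Then $\E K\le\operatorname{rank}(\A)/l$. If no sketch vanishes before $\bx_\star$ is reached, then $K\le\operatorname{rank}(\A)$.
\end{corollary}

\begin{proof}
If $\bs_k\ne\zero$, then $\bq_k^T\bu_{k-1}=\|\bs_k\|^2>0$, so $\bp_k\ne\zero$. The updates are mutually orthogonal and lie in $\Ran(\A^T)$, so at most $\operatorname{rank}(\A)$ sketches are nonzero. This proves the second claim. If $K\ge k$, then $\br_{k-1}$ has a nonzero entry, which is sampled with probability $l$. Hence
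\[
l\,\E K=\sum_{k\ge1}l\,\mathbb{P}(K\ge k)\le\sum_{k\ge1}\mathbb{P}(\bs_k\ne\zero)\le\operatorname{rank}(\A).\qedhere
\]
\end{proof}

\subsection{RPLSS-GEK}
Now allow \eqref{eq:sys} to be inconsistent, and put $\bb_\perp=\bb-\A\A^\dagger\bb$. The extended solver of \cite[Section~2.2]{XLN} approximates $\bb_\perp$ by an auxiliary sequence $\bz_k$. This sequence is obtained by applying \eqref{eq:step} to the consistent system $\A^T\bz=\zero$, starting from $\bz_0=\bb$. The sketch is $\sum_{j\in\tau_k}(\A_{(j)}^T\bz_{k-1})\be_j$, where $\tau_k$ is a uniform set of $ln$ column indices. The following bound improves the factor $1-l\lmin^2/\lmax^2$ that results from the estimate in \cite{XLN}.

\begin{corollary}
The auxiliary sequence satisfies $\E\|\bz_k-\bb_\perp\|^2\le(1-l\lmin/\lmax)^k\|\bb-\bb_\perp\|^2$.
\end{corollary}

\begin{proof}
Up to the sign of the sketch, which does not affect \eqref{eq:step}, this is Algorithm~\ref{alg:GK} for $\A^T\bz=\zero$. Its target is $\bz_0-(\A^T)^\dagger\A^T\bz_0=\bb_\perp$, so Theorem~\ref{thm:main} applies.
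\end{proof}

\section{RPLSS with coordinate descent methods}\label{sec:CD}
In this section $\A$ has full column rank, $\bb$ and $\bx_0$ are arbitrary, and $\bx_\star=\A^\dagger\bb$ is the least-squares solution. The column-action solvers of \cite[Section~3]{XLN} use the weight matrix $(\A^T\A)^{-1}$ and a sketch of the form $\A\bc_k$. With $\bz_k=\bb-\A\bx_k$, their update, multiplied by $\A$, reads
\begin{equation}\label{eq:column}
\bz_k=\bz_{k-1}-\A\bp_k,\qquad \A\bp_k=\frac{\bc_k^T\A^T\bz_{k-1}}{\|\bq_k\|^2}\,\bq_k ,
\end{equation}
where $\bq_k$ is the component of $\A\bc_k$ orthogonal to $\A\bp_1,\dots,\A\bp_{k-1}$. RPLSS-GCD takes $\bc_k=\sum_{j\in\tau_k}(\A_{(j)}^T\bz_{k-1})\be_j$ for a uniform set $\tau_k$ of $ln$ columns. RPLSS-CD takes $\bc_k=\be_j$ with probability $\|\A_{(j)}\|^2/\|\A\|_F^2$. For the latter we use instead $\bc_k=(\A_{(j)}^T\bz_{k-1})\be_j/\|\A_{(j)}\|^2$, which gives the same update. In both cases, define $\bar\theta_{k-1}$ by \eqref{eq:angle} with $\by_k=\A\bc_k$.

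\begin{corollary}
Whenever $\bx_{k-1}\neq\bx_\star$,
\[
\E_k\|\A(\bx_k-\bx_\star)\|^2\le\left(1-\frac{\mu}{\sin^2(\bar\theta_{k-1})}\right)\|\A(\bx_{k-1}-\bx_\star)\|^2 ,
\]
where $\mu=l\lmin/\lmax$ for RPLSS-GCD and $\mu=\lmin/\|\A\|_F^2$ for RPLSS-CD.
\end{corollary}

\begin{proof}
The recursion \eqref{eq:column} is \eqref{eq:step} for the system $\A^T\bz=\zero$, with sketch $-\bc_k$. Its target is $\bb_\perp$, and its error is $\bb_\perp-\bz_k=\A(\bx_k-\bx_\star)$. For RPLSS-GCD, apply Theorem~\ref{thm:main}. For RPLSS-CD, apply \eqref{eq:general} with $\bS=\be_j$. Here $\bH=\I/\|\A\|_F^2$, and the squared norm of the residual is at least $\lmin$ times that of the error.
\end{proof}

\section{A numerical example}\label{sec:ex}
We now check by hand that \eqref{eq:XLN} fails if $\theta_{k-1}$ is read as the sampled angle.

\begin{example}
Let $\varepsilon=1/100$, $l=1/2$, $\bx_0=\zero$, and
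\[
\A=\begin{pmatrix}1&0\\0&2\\1&4+\varepsilon\\1&4+\varepsilon\end{pmatrix},\qquad
\bx_\star=\begin{pmatrix}1\\1\end{pmatrix},\qquad \bb=\A\bx_\star .
\]
The first two rows give $\lmin\ge1$, and $\lmax\le\|\A\|_F^2<40$. If $\tau_1=\{1,2\}$, then
\[
\bp_1=\tfrac{5}{17}(1,4)^T,\qquad \bu_1=\tfrac{3}{17}(4,-1)^T,\qquad \br_1=\tfrac{3}{17}(4,-2,-\varepsilon,-\varepsilon)^T .
\]
No entry of $\br_1$ vanishes, so our convention on null steps plays no role at the second step. For $\tau_2=\{3,4\}$, the vector $\by_2$ is parallel to $(1,4+\varepsilon)^T$. Therefore
\[
\sin^2(\theta_1)=\frac{\varepsilon^2}{17\,(1+(4+\varepsilon)^2)}<\frac{\varepsilon^2}{289},
\qquad
\frac{l\,\lmin^2}{\sin^2(\theta_1)\,\lmax^2}>\frac{289\cdot10^4}{2\cdot40^2}>900 .
\]
On this event, which has probability $1/36$, the right side of \eqref{eq:XLN} is negative and the left side is not. The factor in \eqref{eq:XLN} is less than $1$ for each of the other five choices of $\tau_2$, so its average over $\tau_2$ is negative as well.
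\end{example}

\section{Conclusions}\label{sec:con}
The convergence theorem for RPLSS-GK rests on two facts: the update is an orthogonal projection of the error, and sampling keeps a fraction $l$ of the squared residual on average. One trial step combines them and improves the eigenvalue dependence from $\lmin^2/\lmax^2$ to $\lmin/\lmax$. The same argument covers RPLSS-GCD, RPLSS-CD and the auxiliary sequence of RPLSS-GEK. We have not addressed the separate estimates in \cite{XLN} for the memoryless primal sequence of RPLSS-GEK and for the multi-column variant of RPLSS-CD.

\end{document}
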